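# Large-Margin Bounds for Thresholded Ensembles: A Proof by Coin Tossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the large-margin bound of Lin and Li on the absolute error of thresholded ensembles. The proof mixes training examples with fresh ones by tossing a fair coin. An ensemble that overfits has an unusually good chance of reproducing all the tosses, while a count of sign vectors shows that this chance is small on average. The only outside results needed are Sauer's lemma and the tail bound for a sum of random signs. In particular, we use neither a uniform convergence theorem, nor a contraction principle, nor a concentration inequality for suprema. The constants are explicit, and the same argument bounds the boundary error and the classification error.

## 1 Introduction

In ordinal regression, a learner assigns one of $K$ ordered ranks to each input. A thresholded ensemble does so by comparing a weighted vote of base classifiers with $K-1$ thresholds. Lin and Li [1] introduced this model, and their main theorem says that large training margins guarantee a small out-of-sample absolute error, however many classifiers take part in the vote.

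There are two standard ways to prove such a result. The first, followed in [1], relies on the margin theorem of Schapire et al. [2], which approximates each ensemble by a small random one. The second, due to Koltchinskii and Panchenko [3] and now found in textbooks [4], bounds the Rademacher complexity of a smoothed loss. Recently, Høgsgaard [5] gave a short counting proof for binary voting classifiers. However, it requires *every* training example to have a large margin.

In this work, we show that counting suffices for any training error. The new step is a coin-tossing experiment (Lemma 1), whose analysis takes two paragraphs. It reduces the theorem to counting the sign vectors that ensembles reproduce *perfectly*, with a margin. That count (Lemma 2) is an elementary version of the one in [5]. Our contribution is the proof, and the rate is that of [1].

Section 2 recalls the model, and Sect. 3 contains the complete proof. We compare it with earlier proofs in Sect. 4 and conclude in Sect. 5.

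## 2 Thresholded Ensemble Model

Let $K\ge 2$, and let $\mathcal D$ be a distribution on examples $z=(x,y)$ with $y\in\{1,\dots,K\}$. The training set $\mathcal S=(z_1,\dots,z_N)$ consists of independent draws from $\mathcal D$. We write $\mathcal S_u$ for the distribution of $z_n$ when the index $n$ is uniform.

A thresholded ensemble over a set $\mathcal H$ of $\pm1$-valued classifiers is a rule[^1]

$$G(x)=1+\sum_{k=1}^{K-1}[\![H(x)>\theta_k]\!],\qquad H(x)=\sum_{t=1}^T\alpha_th_t(x),$$

where $h_t\in\mathcal H$, $\alpha_t\in\mathbb R$, and $\theta_1\le\dots\le\theta_{K-1}$. Its absolute error $E_A(G,\mathcal D)$ is the expectation of $|G(x)-y|$, and its classification error $E_C(G,\mathcal D)$ is the probability that $G(x)\ne y$.

We keep the hypotheses of [1] throughout: $\mathcal H$ is closed under negation and has VC-dimension $d$, and $N>\hat d=d+K-1$. We abbreviate

$$\lambda=\log(eN/\hat d)\ge 1 .$$

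[^1]: $[\![\cdot]\!]$ is the indicator of a condition, and logarithms are natural. As in [1,2], events defined by quantifying over ensembles are assumed to be measurable.

## 3 Large-Margin Bounds by Coin Tossing

Chernoff's bound can be proved by asking whether a few randomly chosen trials are *all* successes. This idea appears in the work of Impagliazzo and Kabanets [6], Linial and Luria [7], and Hązła and Holenstein [8]. In this section, we apply it to a whole class of functions at once, by letting a coin decide whether each trial is a training example or a fresh one.

We use two classical facts.

**Sauer's lemma [9]:** A set $V\subseteq\{\pm1\}^m$ *shatters* a set of coordinates if its restriction to them contains every sign vector. If $m\le N$ and $V$ shatters no set of more than $r$ coordinates, then $|V|\le\sum_{i\le r}\binom Ni$. For every real $r\ge\hat d$, the binomial theorem gives

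$$\sum_{i\le r}\binom Ni\le (N/\hat d)^r\,(1+\hat d/N)^N\le e^{r\lambda}.\tag{1}$$

**Tail bound [10]:** If $b\in[-1,1]^q$ is fixed, $\sigma$ is uniform on $\{\pm1\}^q$, and $t>0$, then $\Pr[\sum_i\sigma_ib_i\ge t]\le e^{-t^2/(2q)}$.

### 3.1 Margins

**Definition 1 ([1]).** *Let $s_k(y)=+1$ if $y>k$, and $s_k(y)=-1$ otherwise. The normalized margins and the $\Delta$-absolute error of $G$ are*[^2]

$$\bar\rho_k(x,y)=\frac{s_k(y)\,\big(H(x)-\theta_k\big)}{\sum_t|\alpha_t|+\sum_l|\theta_l|},\qquad E_A(G,\mathcal D,\Delta)=\sum_{k=1}^{K-1}\Pr_{\mathcal D}[\bar\rho_k\le\Delta].$$

[^2]: If the denominator vanishes, we set $\bar\rho_k=0$.

In the identity $G(x)-y=\sum_k\big([\![H(x)>\theta_k]\!]-[\![y>k]\!]\big)$, the $k$-th term is zero whenever $\bar\rho_k>0$. Hence

$$E_A(G,\mathcal D)\le\sum_{k=1}^{K-1}\Pr_{\mathcal D}[\bar\rho_k\le0].\tag{2}$$

**Base functions:** The margin $\bar\rho_k$ lies in the convex hull of

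$$\mathcal B_k=\{s_k(y)h(x):h\in\mathcal H\}\cup\{\pm s_k(y)\},$$

because $\mathcal B_k$ is closed under negation and the absolute values of the coefficients sum to at most 1.

Call a set of $[-1,1]$-valued functions *small* if it produces at most $e^{\hat d\lambda}$ distinct vectors of values on any list of at most $N$ examples. The set $\mathcal B_k$ is small. Indeed, its first part produces at most $\sum_{i\le d}\binom Ni$ vectors by Sauer's lemma. Since $\binom Ni\ge2$ for $d<i\le\hat d$, there is room for $2(K-1)$ more:

$$\sum_{i\le d}\binom Ni+2(K-1)\le\sum_{i\le\hat d}\binom Ni\le e^{\hat d\lambda}.\tag{3}$$

### 3.2 Sign Vectors

**Definition 2.** *A function $f$ $\Delta$-realizes $\sigma\in\{\pm1\}^m$ on the examples $w_1,\dots,w_m$ if, for every $i$,*

$$f(w_i)>\Delta\ \text{ when }\sigma_i=+1,\qquad f(w_i)\le0\ \text{ when }\sigma_i=-1.\tag{4}$$

*A set of functions $\Delta$-realizes $\sigma$ if one of its members does.*

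**Lemma 1.** *Suppose that $\mathcal F$ $\Delta$-realizes at most $M$ sign vectors on any list of at most $N$ examples. Given an integer $m\ge1$, call $\mathcal S$ bad if some $f\in\mathcal F$ satisfies*

$$\Pr_{\mathcal D}[f\le0]>\Pr_{\mathcal S_u}[f\le\Delta]+\frac{2m}N.$$

*Then $\Pr[\mathcal S\text{ is bad}]\le M\,2^{-m^2/N}$.*

*Proof.* We may assume $m\le N$, since otherwise no $\mathcal S$ is bad. Draw $\mathcal S$ and play $m$ rounds. In round $i$, toss a fair coin $\sigma_i\in\{\pm1\}$.

- If $\sigma_i=+1$, let $w_i=z_n$, where $n$ is uniform among the indices not yet used.
- If $\sigma_i=-1$, let $w_i$ be a fresh draw from $\mathcal D$.

We *win* if $\mathcal F$ $\Delta$-realizes $\sigma$ on $w_1,\dots,w_m$.

Given the coins and the chosen indices, the $w_i$ are independent draws from $\mathcal D$. Thus the list $(w_i)$ is independent of $\sigma$, and we win with probability at most $M2^{-m}$.

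Now fix a bad $\mathcal S$ and a function $f$ that makes it bad. Removing fewer than $m$ indices lowers the fraction with $f(z_n)>\Delta$ by at most $m/N$. So, whatever happened in the earlier rounds, $f$ satisfies (4) in round $i$ with probability at least

$$\frac12\Big(1-\Pr_{\mathcal S_u}[f\le\Delta]-\frac mN\Big)+\frac12\Pr_{\mathcal D}[f\le0]\ \ge\ \frac12\Big(1+\frac mN\Big).$$

Multiplying over the rounds and averaging over $\mathcal S$, we get

$$\Pr[\mathcal S\text{ is bad}]\cdot2^{-m}(1+m/N)^m\le\Pr[\text{win}]\le M2^{-m}.$$

The lemma follows because $1+u\ge2^u$ for $u\in[0,1]$. □

The next lemma follows the counting step of Høgsgaard [5, Sect. 5], with the tail bound in place of his Rademacher estimate.

**Lemma 2.** *Let $\mathcal B$ be small and $0<\Delta\le1$. On any list of at most $N$ examples, the convex hull of $\mathcal B$ $\Delta$-realizes at most $\exp(16\hat d\lambda^2/\Delta^2)$ sign vectors.*

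*Proof.* Suppose that the realized vectors shatter $q\ge1$ coordinates, which carry the examples $w_1,\dots,w_q$. At least half of all $\sigma\in\{\pm1\}^q$ have $q/2$ or more positive entries. A function $f$ that realizes such a $\sigma$ has $\sum_i\sigma_if(w_i)\ge q\Delta/2$ by (4). Since $f$ is a convex combination, some member of $\mathcal B$ satisfies the same inequality. The tail bound, summed over the vectors produced by $\mathcal B$, gives

$$\tfrac12\le e^{\hat d\lambda}\,e^{-q\Delta^2/8}.$$

Hence $q\le 8(\hat d\lambda+\log2)/\Delta^2\le16\hat d\lambda/\Delta^2$. Now apply Sauer's lemma and (1) to the set of realized vectors, with $r=16\hat d\lambda/\Delta^2$. □

### 3.3 Large-Margin Bounds

For $0<\delta<1$, write

$$\varepsilon(\Delta)=\frac4{\sqrt N}\left(\frac{72\,\hat d\log^2(eN/\hat d)}{\Delta^2}+\log\frac1\delta\right)^{1/2}.$$

**Theorem 1.** *Let $\mathcal H$ be a set of binary classifiers that is closed under negation and has VC-dimension $d$, and let $N>\hat d=d+K-1$. With probability at least $1-\delta$ over $\mathcal S$, all thresholded ensembles $G$ over $\mathcal H$ and all $\Delta>0$ satisfy*

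$$E_A(G,\mathcal D)\le E_A(G,\mathcal S_u,\Delta)+(K-1)\,\varepsilon(\Delta).$$

*Proof.* For each integer $j\ge1$, let $a_j=18j^2\hat d\lambda^2+\log(1/\delta)$. Pick an integer $m_j$ in $[\sqrt{2Na_j},\,2\sqrt{Na_j}]$, an interval of length greater than 1. Apply Lemmas 1 and 2 to the convex hull of $\mathcal B_k$, with margin $1/j$ and $m=m_j$. They show that every $G$ satisfies

$$\Pr_{\mathcal D}[\bar\rho_k\le0]\le\Pr_{\mathcal S_u}[\bar\rho_k\le1/j]+4\sqrt{a_j/N},\tag{5}$$

except on an event of probability at most

$$e^{16j^2\hat d\lambda^2}\,2^{-2a_j}\le\delta\,e^{-2j^2\hat d\lambda^2}\le\delta\,e^{-j}e^{-\hat d}.$$

Since $\sum_{j\ge1} e^{-j}<1$ and $K-1\le e^{\hat d}$, with probability at least $1-\delta$ inequality (5) holds for all $j$, $k$ and $G$.

For $\Delta\le1$, take $j=\lceil1/\Delta\rceil$. Then $1/j\le\Delta$ and $j\le2/\Delta$, so (5) gives

$$\Pr_{\mathcal D}[\bar\rho_k\le0]\le\Pr_{\mathcal S_u}[\bar\rho_k\le\Delta]+\varepsilon(\Delta).\tag{6}$$

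For $\Delta>1$, (6) is trivial because $\bar\rho_k\le1$. Sum (6) over $k$ and use (2). □

This is Theorem 1 of [1] with explicit constants, since

$$(K-1)\,\varepsilon(\Delta)=O\left(\frac K{\sqrt N}\left(\frac{\hat d\log^2(N/\hat d)}{\Delta^2}+\log\frac1\delta\right)^{1/2}\right).$$

The implied constant is absolute for $N\ge2\hat d$. Appendix A shows that the factor $e$ inside our logarithm cannot be dropped as $N/\hat d\to1$.

The other two bounds of [1] concern the thresholds next to the correct rank. Let $\kappa_L(y)=\max(y-1,1)$ and $\kappa_R(y)=\min(y,K-1)$, and put $f_L(x,y)=\bar\rho_{\kappa_L(y)}(x,y)$ and $f_R(x,y)=\bar\rho_{\kappa_R(y)}(x,y)$. The $\Delta$-boundary error and the $\Delta$-classification error of [1] can be written as

$$E_B(G,\mathcal D,\Delta)=\tfrac12\Pr_{\mathcal D}[f_L\le\Delta]+\tfrac12\Pr_{\mathcal D}[f_R\le\Delta],$$

$$E_C(G,\mathcal D,\Delta)=\Pr_{\mathcal D}[\min(f_L,f_R)\le\Delta].$$

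**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-\delta$, all $G$ and all $\Delta>0$ satisfy*

$$E_B(G,\mathcal D,0)\le E_B(G,\mathcal S_u,\Delta)+\varepsilon(\Delta).$$

*Proof.* For $\kappa\in\{\kappa_L,\kappa_R\}$, the function $\bar\rho_{\kappa(y)}(x,y)$ lies in the convex hull of

$$\{s_{\kappa(y)}(y)h(x):h\in\mathcal H\}\cup\{\pm s_k(y)[\![\kappa(y)=k]\!]:1\le k<K\}.$$

This set is small by (3). Repeat the proof of Theorem 1 with these two sets in place of the $\mathcal B_k$, noting that $2\le e^{\hat d}$. We obtain (6) for $f_L$ and for $f_R$, and take the average. □

A wrong prediction forces $f_L\le0$ or $f_R\le0$, so $E_C(G,\mathcal D)\le2E_B(G,\mathcal D,0)$. Also, $E_B(G,\mathcal S_u,\Delta)\le E_C(G,\mathcal S_u,\Delta)$. This proves the last bound.

**Corollary 1.** *On the event of Theorem 2, all $G$ and all $\Delta>0$ satisfy*

$$E_C(G,\mathcal D)\le2E_C(G,\mathcal S_u,\Delta)+2\varepsilon(\Delta).$$

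## 4 Connection to Other Proofs

In this section, we compare the ingredients of the proof with those of earlier arguments.

**Coin tossing vs. reduction:** Lin and Li [1] attach a random threshold index to each example, build a binary problem on an enlarged input space, and invoke [2, Theorem 2]. That theorem in turn needs a random approximation of the ensemble and a uniform convergence theorem for the approximants. A further Chernoff bound then removes the random indices. As printed, this last step treats one fixed ensemble, although it is needed for all ensembles at once. None of these steps occurs above.

**Coin tossing vs. Rademacher complexity:** The simplest earlier route we know is to apply the argument of [3,4] to each threshold separately. A similar decomposition is used for linear ordinal regression in [11]. That route shares with ours Sauer's lemma, a bound for random signs, the passage to the convex hull, and a union bound over margins. It also needs four other ingredients:

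1. a Lipschitz surrogate for the margin loss;
2. McDiarmid's inequality for the supremum of the deviations;
3. the symmetrization inequality for its expectation;
4. the contraction principle, to remove the surrogate.

Here all four are replaced by Lemma 1, which is proved from first principles, and a second use of Sauer's lemma. The longer route does give a sharper bound than [1] claims, with $\lambda$ in place of $\lambda^2$.

**Relationship to counting arguments:** The closest work is that of Høgsgaard [5]. The idea of Lemma 2 is his, and similar shattering estimates appear earlier in [12,13]. He also uses fresh examples that must all be errors. However, he pools them with the entire training set, so that a sign vector is realized only when the training margin error is zero. Lemma 1 uses only a short random part of the training set. An example with a small margin then merely lowers the chance of winning, and for a bad $\mathcal S$ this loss is outweighed by the gain on the fresh examples.

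Definition 2 can also be read in the language of partial concept classes [14]. In that setting, Bourneuf et al. [15] proved a net theorem, which corresponds to zero training error. Alon et al. [16] and Zou [17] obtained optimal rates for related problems with nonzero error, by means of covers and chaining. We are not aware of an earlier appearance of Lemma 1.

## 5 Conclusion

We proved the large-margin bounds for thresholded ensembles from two short lemmas. The first says that a class which often overfits must realize many sign vectors. The second says that ensembles with a margin realize few. The bounds hold for all ensembles and all margins simultaneously, with no restriction on the training error and no assumption about ties at the thresholds.

## A The Logarithm in Theorem 1

This appendix concerns only the reading of the $O$-notation in [1], and is not needed for the proofs above. For any fixed $c>1$ and all $N\ge c\hat d$,

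$$\log(eN/\hat d)\le(1+1/\log c)\,\log(N/\hat d).$$

The two logarithms therefore differ by more than a constant factor only when $N/\hat d\to1$. In that limit, the version with $\log(N/\hat d)$ cannot hold with an absolute constant.

To see this, take $K=2$, $N=\hat d+1=d+2$, $\Delta=1/2$, and $\delta=1/10$. Let $x$ be uniform on $d$ points, let $y=2$ always, and let $\mathcal H$ contain all classifiers on these points. Choose $\theta_1=0$, and let $H\in\mathcal H$ equal $+1$ exactly on the training inputs. Every training margin is 1, so $E_A(G,\mathcal S_u,\Delta)=0$. The error $E_A(G,\mathcal D)$ lies in $[0,1]$ and has mean $(1-1/d)^{d+2}$, which tends to $1/e$ as $d\to\infty$.

On the other hand, the complexity term written with $\log(N/\hat d)$ tends to 0. It would force the mean to be at most $1/10+o(1)$, a contradiction. Thus the bound of [1] must be read either with $N/\hat d$ bounded away from 1 or with the logarithm bounded away from 0, and Theorem 1 covers both readings.
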